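# Stable Matching with Siblings under Worst-Case Preferences: A Square-Root Law in Daycare Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint preferences of siblings can rule out stable matchings, yet such matchings are regularly found in real daycare markets. The known probabilistic explanations assume many small daycares and randomly drawn preferences. With a constant share of siblings among $n$ children, they also need priorities with Mallows dispersion $\phi=O(\log n/n)$.

We prove an existence theorem for worst-case preferences. Families have bounded size and list boundedly many daycares. Each of the $m$ daycares has at least $q$ seats, is the first choice of at least $q$ only children, and is listed by $O(q)$ families. Priorities are Mallows perturbations of a uniform lottery, with siblings who apply for the same seats ranked together. Each only child withdraws independently with a fixed probability in $(0,1)$. For every fixed $\phi<1$ and any number of daycares, a polynomial-time algorithm finds an exactly stable matching with probability tending to $1$ as $q\to\infty$.

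We also determine the rate. For $m\ge2$ and $\phi\ge 1/(mq)$, the worst-case probability that no stable matching exists is
$$\min\Big\{1,\ \frac{\phi}{(1-\phi)\sqrt q}\Big\},$$
up to a constant factor when $m\ge q^{1/2+\gamma}$ for a fixed $\gamma>0$, and up to a factor $n^{o(1)}$ in general.

## 1 Introduction

Centralized clearinghouses usually aim for stable matchings. When some applicants have joint preferences, there may be none (Roth, 1984), and deciding whether one exists is NP-hard (Ronn, 1990). Japanese daycare markets are a demanding case, since 15 to 20 percent of the children apply together with a sibling. Stable matchings are nevertheless found there.

Sun, Yokoyama and Yokoo (2025) attribute this to the similarity of the daycares' priorities. They draw priorities from a Mallows distribution around a random reference ordering. They show that a stable matching exists with high probability if preferences are random, there are $\Omega(n)$ daycares, and $\phi=O(\log n/n)$.

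These hypotheses leave much of the phenomenon unexplained. First, their simulations almost always find stable matchings for $\phi$ as large as $0.9$. Second, their data sets have only 33 to 86 daycares for 550 to 1589 children. Third, random short lists rarely overlap twice, whereas neighbours in a city list the same few daycares. Such overlaps are exactly what the standard counterexamples need.

We ask whether similar priorities can produce stability when preferences are chosen by an adversary, and how similar they must be. We restrict preferences only by the counting conditions stated in the abstract. The randomness lies in the priorities and in withdrawals by only children, at an arbitrarily small fixed rate. Siblings who apply for the same seats are ranked together. In this model we make three contributions.

First, we give a polynomial-time algorithm, Look-ahead Serial Dictatorship. For every fixed $\phi<1$, it finds a stable matching with probability tending to $1$ as the daycare size $q$ grows (Theorem 1 and Corollary 1). It changes no quota and leaves no blocking coalition, under the stronger stability concept of Sun et al. The number of daycares may be constant or nearly linear.

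Second, for $\phi\ge1/n$, we bound the probability of non-existence by $O\big(\phi/((1-\phi)\sqrt q)\big)$ when $m(1-\phi)\ge n^{\gamma}$. Without this condition the bound holds up to a factor $e^{O(\sqrt{\log n})}$ (Theorem 2).

Third, we prove a matching lower bound for all $m\ge2$, $q$ and $\phi$ (Theorem 3). In the worst case, priorities may therefore move a child by about $\sqrt q$ places and no more. We also show that existence can fail with constant probability if the withdrawals are removed (Example 2).

The reason for the square root is as follows. Non-existence requires two daycares to run out of seats at almost the same point of the lottery, and withdrawals blur that point by about $\sqrt q$ seats. The difficulty is that adversarial preferences can amplify a single rejection along a chain, so the outcome need not be close to that of serial dictatorship. We rely instead on the fact that a daycare's enrolment affects nobody until the daycare is nearly full.

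## 2 Related Work

Kojima, Pathak and Roth (2013) and Ashlagi, Braverman and Hassidim (2014) prove existence in random markets with a vanishing share of couples. The latter also show that a linear number of couples can cause non-existence with constant probability.

The closest work is Sun et al. (2025), from which we take the stability concept, the Mallows priorities, and the example that Lemma 2 generalizes. Our theorem does not formally contain theirs, because we assume withdrawals, grouped siblings and bounds for every daycare. Kuno, Moriwaki and Takenami (2026) use their theorem to justify a stability assumption in preference estimation.

For arbitrary preferences, earlier results relax the goal. Nguyen and Vohra (2018) modify capacities, and Aziz, Csáji, Sun and Yokoo (2026) weaken fairness or non-wastefulness. Azevedo and Hatfield (2018) and Che, Kim and Kojima (2019) use fixed-point theorems in continuum economies, which leads to approximate stability in finite ones. Our Lemma 7 combines this fixed-point idea with cutoffs (Azevedo and Leshno, 2016), and then counts the quota vectors for which the fixed point is fractional. Klaus and Klijn (2005) obtain exact existence by restricting complementarity.

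Serial dictatorship is the standard method under a master list of applicants (see Cechlárová et al., 2015). A master list of individuals is not enough when there are couples (Biró, Irving and Schlotter, 2011). Hoffman, Levy and Mossel (2023) study Mallows preferences in markets without couples.

Our model is in the spirit of smoothed analysis (Spielman and Teng, 2004). The idea that large capacities can replace assumptions on demand appears, for incentives in random assignment, in Kojima and Manea (2010) and Nguyen (2026).

## 3 Preliminaries

### 3.1 Model

There are $n$ children, a set $F$ of $N$ families, and a set $D$ of $m$ daycares with quotas $Q_d$. A dummy daycare $d_0\notin D$ stands for being unmatched. If seats are age-specific, each age group of a facility counts as a separate daycare.

Family $f$ has an ordered set $C_f$ of children and a strict list of acceptable tuples of daycares, ending with $(d_0,\dots,d_0)$. Let $S_f\subseteq D$ be the set of daycares that occur in this list. The *applicants* of $d$ are the families in $F_d=\{f:d\in S_f\}$. A child *applies* to $d$ if some listed tuple sends that child to $d$. We identify an only child with its family.

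An only child may *withdraw*. It then keeps its set $S_f$ and its place in all orderings, but accepts only $d_0$. Otherwise it is *present*.

Each daycare has a strict priority ordering $\succ_d$ over the children, all of whom are acceptable. We assume that siblings who apply to $d$ are consecutive in $\succ_d$. Then $\succ_d$ induces an ordering $\rhd_d$ of $F_d$, and we say that $f$ is *above* $g$ at $d$ if $f\rhd_d g$.

### 3.2 Fundamental Properties

A *matching* $\mu$ gives each family an acceptable tuple and respects the quotas. Write $\mu(d)$ for the set of children at $d$. Let $\mathrm{Ch}_d(X)$ be the $Q_d$ highest children of $X$ under $\succ_d$, or all of $X$ if there are fewer.

**Definition 1 (Stability; Sun et al., 2025).** A family $f$ *blocks* $\mu$ with a tuple that it prefers to $\mu(f)$ if
$$X_d\subseteq \mathrm{Ch}_d\big((\mu(d)\setminus C_f)\cup X_d\big)\quad\text{for every }d\in D,$$
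where $X_d$ is the set of children that the tuple sends to $d$. A matching is *stable* if no family blocks it.

Replacing $\mu(d)\setminus C_f$ by $\mu(d)$ gives the weaker *ABH-stability* of Ashlagi et al. (2014). Our bounds hold for both concepts.

Let $K$ bound the family size. Consider an assignment of tuples in which each family $g$ takes $x_d(g)$ seats at $d$. The *room* of $f$ at $d\in S_f$ is
$$\min\Big\{K,\ \max\Big\{0,\ Q_d-\sum_{g\rhd_d f}x_d(g)\Big\}\Big\}.$$
The *best response* of $f$ to given rooms is its favourite acceptable tuple that fits into them. An assignment is *greedy* if every family receives its best response to its rooms.

**Lemma 1.** A greedy assignment is a stable matching.

*Proof.* Induction along $\rhd_d$ shows that the quota of $d$ is respected. A tuple that $f$ prefers to its own needs more seats at some $d$ than the room of $f$ there. The children placed at $d$ by families above $f$ precede all children of $f$ who apply to $d$. Hence $\mathrm{Ch}_d$ rejects a child of $f$. ∎

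### 3.3 Non-existence of Stable Matchings

The assumption on siblings excludes an obstruction that needs only one daycare.

**Example 1.** Let $Q_d=1$. A family with children $(c_1,c_2)$ prefers $(d,d_0)$ to $(d_0,d)$, and an only child $s$ wants $d$. Suppose $c_2\succ_d s\succ_d c_1$. Then $s$ displaces $c_1$, $c_2$ displaces $s$, and $c_2$ hands its seat to $c_1$. No matching is stable.

Obstructions with two daycares remain. A *district* has two daycares $d,e$ and three kinds of families:

- *movers*, who are only children and prefer $d$ to $e$ to $d_0$;
- *stayers*, who are only children and list only $e$;
- *couples*, which have two children and list only $(d,e)$.

We ignore withdrawn children here. A mover $s$ and a couple $g$ *cross* if $g\rhd_d s$ and $s\rhd_e g$. For such a pair, let $Z$ be the set of couples above $s$ at $d$ and weakly above $g$ at $e$. Note that $g\in Z$. Put
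$$\begin{aligned}
x(s,g)&=|Z|+\#\{\text{movers above $s$ at $d$}\},\\
y(s,g)&=|Z|+\#\{\text{stayers above $g$ at $e$}\}+\#\{\text{movers below $s$ at $d$ and above $g$ at $e$}\}.
\end{aligned}$$

**Lemma 2.** If $s$ and $g$ cross and $(Q_d,Q_e)=(x(s,g),y(s,g))$, then the district has no ABH-stable matching. Different crossing pairs give different quota pairs.

*Proof.* Write $x,y$ for the quotas. An ABH-stable matching of a district is greedy, because a better tuple that fits a family's rooms would block. In a greedy matching, the applicants with positive room at a daycare form an initial segment of its ordering. There are four cases, and each is impossible.

1. *$s$ has room at $d$, and $g$ has room at $e$.* Then $d$ holds $Z$, the movers above $s$, and $s$. These are $x+1$ children.
2. *Neither has room.* A matched couple above $s$ at $d$ lies in $Z\setminus\{g\}$. So at most $x-1$ seats are taken above $s$, and $s$ does have room.
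3. *Only $s$ has room.* Then $y$ seats of $e$ are taken above $g$, and every mover at $e$ is below $s$ at $d$. So at least $|Z|$ couples are matched, and $d$ holds at least $x+1$ children.
4. *Only $g$ has room.* Then $x$ seats of $d$ are taken above $s$, so at least $|Z|$ couples are matched. Daycare $e$ also holds $s$ and all only children counted in $y$. These are at least $y+1$ children.

Now let $(s,g)$ and $(s',g')$ give the same quotas, with sets $Z$ and $Z'$. If $s=s'$, then $|Z|=|Z'|$, which forces $g=g'$. Otherwise, say $s\rhd_d s'$. Then $|Z|>|Z'|$, which forces $g'\rhd_e g$. Comparing term by term gives $y(s,g)>y(s',g')$, a contradiction. ∎

## 4 Look-ahead Serial Dictatorship (LSD)

### 4.1 Description of LSD

The algorithm takes an order $f_1,\dots,f_N$ of the families and two positive integers $W,U$. We call $i$ the *position* of $f_i$.

**Definition 2 (Locality).** The market is *$(W,U)$-local* if $f_j\rhd_d f_i$ always implies $j<i+W$, and any $2W$ consecutive positions contain at most $U$ applicants of each daycare.

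Put $H=K(U+1)$. Let $\lambda_d(i)$ be the number of seats of $d$ assigned to $f_1,\dots,f_{i-1}$, with $\lambda_d(i)=0$ for $i\le1$. At step $i$, daycare $d$ is

- *open* if $\lambda_d(i)\le Q_d-H$;
- *closed* if $\lambda_d(i-W)\ge Q_d$;
- *critical* otherwise.

To *serve* a family is to assign it, permanently, its best response to the following rooms. The room is $K$ at an open daycare and $0$ at a closed one. At a critical daycare it is computed from the families assigned so far.

> **Algorithm LSD.** For $i=1,\dots,N$, if $g=f_i$ has not been served:
>
> 1. For each critical $d\in S_g$, go through the unserved families $f\rhd_d g$ with positions below $i+W$, in the order $\rhd_d$. If $S_f$ contains a critical daycare other than $d$, return *failure*. Otherwise serve $f$.
> 2. Serve $g$.

LSD runs in polynomial time. Step $i$ reads only the families at positions below $i+W$ and the priorities among them.

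### 4.2 Successful Termination

**Theorem 1.** Let the market be $(W,U)$-local. When LSD stops, leave all unserved families unmatched. Then every served family has its best response to its rooms. In particular, if LSD does not fail, it returns a stable matching.

*Proof.* Let $f$ be served at step $i$, so that its position lies in $[i,i+W)$. We check that the room used at each $d\in S_f$ is correct.

Suppose $d$ is open. The families above $f$ have positions below $i+2W$, so they take at most $\lambda_d(i)+KU\le Q_d-K$ seats.

Suppose $d$ is closed. The families at positions below $i-W$ fill it, and all applicants at those positions are above $f$.

Suppose $d$ is critical. Then $f=f_i$ or $f\rhd_d f_i$. Every family above $f$ therefore has position below $i+W$, and was served before $f$.

The last assertion follows from Lemma 1. ∎

## 5 Random Daycare Market

Fix constants $K,L,\Lambda\ge1$ and $\eta\in(0,1)$. Implicit constants depend only on these, and on $\gamma$ where it appears. Logarithms are natural.

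### 5.1 Preferences of Families

**Definition 3 (Regularity).** Preferences and quotas are *$q$-regular*, for an integer $q\ge1$, if:

1. $|C_f|\le K$ and $1\le|S_f|\le L$ for every family $f$;
2. $Q_d\ge q$ and $|F_d|\le\Lambda q$ for every daycare $d$;
3. every daycare is the first choice of at least $q$ only children.

For each $d$ we fix exactly $q$ only children whose first choice is $d$, and call them the *anchors* of $d$. Regularity gives $mq\le N\le\Lambda mq$, so $q=\Theta(n/m)$. It places no condition on how a family ranks its tuples or on how the lists overlap.

### 5.2 Priorities of Daycares

Given $q$-regular preferences and quotas and a dispersion $\phi\in(0,1)$, we generate a market in three steps.

1. Draw a uniformly random order $f_1,\dots,f_N$, the *lottery*. The reference ordering $\succ_0$ lists the children family by family in this order.
2. Each daycare $d$ independently draws an ordering of the children with probability proportional to $\phi^{\mathrm{inv}}$, where $\mathrm{inv}$ counts the pairs inverted relative to $\succ_0$ (Mallows, 1957). Siblings who apply to $d$ are then grouped at the place of the lowest of them.
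3. Each only child withdraws independently with probability $\eta$.

When seats are age-specific, the grouping affects only siblings of the same age.

Let $P$ be the probability that no stable matching exists, and put
$$h=\frac1{1-\phi},\qquad w=\frac{\phi}{1-\phi}.$$

### 5.3 Main Theorem

**Theorem 2.** Let $1/n\le\phi<1$. For all $q$-regular preferences and quotas:

1. If $m(1-\phi)\ge n^\gamma$ for a fixed $\gamma>0$, then $P=O(w/\sqrt q)$. The same bound holds for the probability that LSD, with suitable $W$ and $U$, does not return a stable matching.
2. In all cases, $P\le e^{O(\sqrt{\log n})}\,w/\sqrt q$.

**Theorem 3.** There is an absolute constant $\Lambda_0$ with the following property. Let $K,L\ge2$ and $\Lambda\ge\Lambda_0$. For all $m\ge2$, $q\ge1$ and $\phi\in(0,1)$, there are $q$-regular preferences and quotas with $m$ daycares for which no ABH-stable matching exists with probability $\Omega(\min\{1,w/\sqrt q\})$.

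Theorem 2 follows from three lemmas, which we prove in Section 6. Throughout, $W=\lceil\kappa_0h\log n\rceil$ for a sufficiently large constant $\kappa_0\ge10$, and LSD uses the lottery as its order. Since $w/\sqrt q\ge n^{-3/2}$, we may assume that $n$ is large and ignore events of probability $O(n^{-2})$.

**Lemma 3.** For some $U=O((1+h/m)\log n)$, the market is $(W,U)$-local with probability $1-O(n^{-2})$. If $m\ge hn^\gamma$, one can take $U=\lceil 8/\gamma\rceil$.

**Lemma 4.** For every $U\ge1$, the probability that the market is $(W,U)$-local and LSD fails is $O(U^2w/\sqrt q)$.

**Lemma 5.** If $h>2m$, then $P\le e^{O(\sqrt{\log n})}\,h/\sqrt q$.

*Proof of Theorem 2.* Theorem 1 and Lemmas 3 and 4 give part 1. They also give $P=O(w\log^2n/\sqrt q)$ when $h\le2m$. If $h>2m$, then $h\le2w$ and Lemma 5 applies. ∎

**Corollary 1.** Let $K,L\ge2$ and $\Lambda\ge\Lambda_0$. For $m\ge2$ and $\phi\ge1/(mq)$, let $P^*$ be the largest value of $P$ over $q$-regular markets with $m$ daycares.

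1. For fixed $\phi\in(0,1)$, we have $P^*\to0$ if and only if $q\to\infty$. In that case LSD returns a stable matching with probability tending to $1$.
2. If $m\ge q^{1/2+\gamma}$ for a fixed $\gamma>0$, then $P^*=\Theta(\min\{1,w/\sqrt q\})$.
3. In all cases, $P^*$ is within a factor $e^{O(\sqrt{\log(mq)})}$ of $\min\{1,w/\sqrt q\}$.

*Proof.* All lower bounds come from Theorem 3, and the upper bound in part 3 is Theorem 2(2).

For part 1, use Theorem 2(1) if $m\ge\sqrt n$. Otherwise $q=\Omega(\sqrt n)$, and Lemmas 3 and 4 apply with $U=O(h\log n)$.

For part 2, we may assume $w\le\sqrt q$. Then $m/h\ge m/(2\sqrt q)\ge n^{\Omega(1)}$ for large $n$, so Theorem 2(1) applies. ∎

The next example shows that random priorities alone are not enough.

**Example 2.** Suppose nobody withdraws. Take one district with $q$ families of each kind, $Q_d=2q-1$ and $Q_e=2q$. With probability at least $1/9$, the lottery ends with a couple $g$ followed by a mover $s$. Given this, with probability at least $\phi(1-\phi)^2$, the mover $s$ is last at $d$ and $g$ is last at $e$. Lemma 2 then rules out a stable matching, however large $q$ is.

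## 6 Formal Proof of Theorem 2

### 6.1 Basic Estimates and Proof of Lemma 3

We use Chernoff–Hoeffding bounds, which also hold for sampling without replacement (Hoeffding, 1963). We also use that every value of a $\mathrm{Bin}(t,1-\eta)$ variable has probability $O(1/\sqrt t)$.

For a Mallows ordering, the following fact is standard (Fligner and Verducci, 1986). The number of later items ranked above a given item is a truncated geometric variable, so it is at least $j$ with probability at most $\phi^j$. The same holds for the number of earlier items ranked below it.

**Lemma 6.** Fix $\succ_0$ and draw a Mallows ordering.

1. Two items at distance $k$ in $\succ_0$ are inverted with probability at least $\phi^{2k-1}/2$ and at most $\min\{1/2,\ 2\phi^{(k+1)/2}\}$.
2. The orderings induced on an initial segment of $\succ_0$ and on its complement are independent Mallows orderings.
3. Let $T$ be a set of $t\ge1$ items that precede $c$ in $\succ_0$. For $j\le t$, the probability that fewer than $j$ of them are ranked above $c$ is at most $\phi j/t$.

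*Proof.* (1) Swapping the two items when they are inverted lowers $\mathrm{inv}$ by at least $1$ and at most $2k-1$. This gives the lower bound and the bound $1/2$. If they are inverted, each item between them in $\succ_0$ is inverted with one of them. So one of the two geometric counts above is at least $(k+1)/2$.

(2) The number of inversions between the two parts depends only on how the parts are interleaved.

(3) Let $\pi_i$ be the probability that exactly $i$ items of $T$ are above $c$. Swapping $c$ with the highest item of $T$ below it is injective and lowers $\mathrm{inv}$. So $\pi_i\le\phi\pi_{i+1}$, and $\sum_{i<j}\pi_i\le\phi\sum_{i=1}^j\pi_i\le\phi j/t$. ∎

If $f_{i+k}\rhd_d f_i$, then in the ordering drawn by $d$, any fixed child of $f_{i+k}$ who applies to $d$ is above some child of $f_i$. Hence, given the lottery,
$$\Pr[f_{i+k}\rhd_d f_i]\le p_k:=2K\phi^{(k+1)/2},\qquad\text{and}\qquad \sum_{k\ge1}p_k\le4Kw.\tag{1}$$

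*Proof of Lemma 3.* By (1), the first condition of Definition 2 fails with probability at most $2Kn^3e^{-W/(2h)}=O(n^{-2})$. The second fails with probability at most
$$n^2\binom{2W}{U}\Big(\frac\Lambda m\Big)^U\le n^2\Big(\frac{2e\Lambda W}{mU}\Big)^U.$$
Both choices of $U$ make this at most $n^{-2}$. ∎

Put $\beta=1/(4K\Lambda)$. Call a daycare *typical* if the first $\lceil\beta N\rceil$ positions contain at most $q/(2K)$ of its applicants and at least $\beta q/2$ of its anchors. A given daycare is atypical with probability $O(e^{-\Omega(q)})$, even when the positions of two families are fixed. The definition has the following consequence.

> **(T)** Let $a$ and $b$ be typical daycares, possibly equal. If an initial segment of the lottery takes more than $q/2$ seats at $a$, then it contains at least $\beta q/2$ anchors of $b$.

### 6.2 Proof of Lemma 4

Suppose the market is local and LSD fails at step $i$. Then there are families $g=f_i$ and $f=f_j$ with $i<j<i+W$, and distinct critical daycares $d,d'\in S_f$, such that $g\in F_d$ and $f\rhd_d g$.

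There are $O(Nq)$ quadruples $(f,g,d,d')$ with $d,d'\in S_f$ and $g\in F_d$. We show that each causes failure with probability $O(H^2w/(Nq^{3/2}))$.

**Step 1: small or atypical daycares.** The probability that $f$ comes exactly $k$ positions after $g$ is at most $1/N$. By (1), the probability that $f$ is later than $g$ but above it at $d$ is $O(w/N)$. This suffices if $q<4H$. If we also require $d$ or $d'$ to be atypical, the bound becomes $O(we^{-\Omega(q)}/N)$, which suffices too. So assume that $q\ge4H$ and that both daycares are typical.

**Step 2: consequences of failure.** Name the two daycares $a,b$ so that $\lambda_a$ exceeds $Q_a-2H$ no later than $\lambda_b$ exceeds $Q_b-2H$. Let $\sigma\ge2$ be the first step with $\lambda_a(\sigma)>Q_a-2H$, and put $\tau=\sigma+W$.

The $2W$ positions starting at $\sigma-1$ take fewer than $H$ seats of $a$. As $a$ is not open at step $i$, we get $i\ge\sigma+2W$. So $g$ and $f$ both come after position $\tau$.

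Among the positions strictly between $\tau$ and $j$, let $X$ count the applicants of $b$, and let $Y$ count the present anchors of $a$. We claim that
$$Y\le4H,\qquad Q_b-2H-KX\le\lambda_b(\sigma)\le Q_b.\tag{2}$$

Consider a present anchor of $a$ with position in $[\sigma,i-2W)$. If it were not assigned to $a$, then by Theorem 1 the families above it would fill $a$. Their positions are below $i-W$, so $a$ would be closed at step $i$. Hence all these anchors are at $a$, and their number is at most $\lambda_a(i-W)-\lambda_a(\sigma)<2H$. The positions in $[i-2W,j)$ hold at most $2U$ further anchors. So $Y\le4H$.

Next, $\lambda_b(\sigma)\le Q_b-2H+K\le Q_b$ by the choice of $a$. Since $b$ is not open at step $i$, we also have
$$Q_b-H<\lambda_b(i)\le\lambda_b(\sigma)+K(U+X).$$
This proves (2). Moreover $\lambda_a(\sigma)>q/2$, so by (T) at least $\beta q/2$ anchors of $b$ precede position $\sigma$.

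**Step 3: the withdrawals at $b$.** Fix one of the two ways of naming $a,b$, and run LSD with $Q_b$ replaced by $\infty$. In the situation of Step 2, daycare $b$ is open at all steps before $\sigma$. The two runs then have the same $\sigma$ and the same $\lambda_b(\sigma)$. From now on $\sigma,\tau,X,Y$ and $\lambda_b$ refer to the modified run. We set $\sigma=\infty$ if that run never passes the threshold at $a$.

In the modified run, an anchor of $b$ takes $b$ if present and $d_0$ otherwise. Its withdrawal affects nothing else, because the failure test uses the sets $S_f$. Condition on everything except the withdrawals of the anchors of $b$. Then $\sigma,X,Y$ are fixed, and $\lambda_b(\sigma)$ is a constant plus a binomial variable. If this variable has at least $\beta q/2$ trials, the second condition in (2) has probability $O((H+X)/\sqrt q)$.

It therefore suffices to prove
$$\mathbb E\Big[(H+X)\,\mathbf 1\{g\text{ is after }\tau,\ f\text{ is after }g,\ f\rhd_d g,\ Y\le4H\}\Big]=O\Big(\frac{H^2w}{Nq}\Big).\tag{3}$$

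**Step 4: the lottery after $\tau$.** The event $\tau=t$ depends only on the first $t$ families, their withdrawals and the priorities among them. By Lemma 6(2), given this information, the remaining families are in uniformly random order, their withdrawals are independent, and (1) holds among them.

For a sequence of families with their withdrawal statuses, define $\Psi_k$ as follows. Suppose $f$ occurs exactly $k$ places after $g$, and at most $4H$ present anchors of $a$ precede $f$. Then $\Psi_k$ is $H$ plus the number of applicants of $b$ that precede $f$. Otherwise $\Psi_k=0$. The left side of (3) is at most
$$\sum_kp_k\,\mathbb E\,\Psi_k(f_{\tau+1},\dots,f_N).$$

We now use the folklore fact that, at a stopping time, the next cards of a shuffled deck are distributed like the last ones. Appending families to a sequence cannot decrease $\Psi_k$, so
$$\mathbb E\,\Psi_k(f_{\tau+1},\dots,f_N)=\mathbb E\,\Psi_k(f_N,\dots,f_{\tau+1})\le\mathbb E\,\Psi_k(f_N,\dots,f_1).$$

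The last sequence is a uniformly random order. Generate it by ordering $F\setminus\{g\}$ and inserting $g$ into one of $N$ slots. At most one slot puts $g$ exactly $k$ places before $f$, and the insertion adds at most one applicant of $b$ before $f$.

In the order of $F\setminus\{g\}$, let $E$ be the event that at most $4H$ present anchors of $a$ precede $f$. Let $f'$ be any further family. Then
$$\Pr[E]\le\mathbb E\,\frac{4H+1}{R+1}=O\Big(\frac Hq\Big),\qquad 
\Pr[E,\ f'\text{ precedes }f]\le\mathbb E\,\frac{(4H+2)^2}{(R+1)(R+2)}=O\Big(\frac{H^2}{q^2}\Big).$$
Here $R$ is the number of present anchors of $a$ other than $f,g,f'$, a binomial variable with at least $q-3$ trials.

Summing over the at most $\Lambda q$ families $f'\in F_b$ gives $\mathbb E\,\Psi_k=O(H^2/(Nq))$. Together with (1), this proves (3) and the lemma. ∎

### 6.3 Counting Quota Vectors without a Greedy Matching

When $h$ is much larger than $m$, many families compete for the last seats of a daycare, and the factor $U^2$ is too costly. We then solve short stretches of the lottery exactly, using the next lemma.

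Call a set of families *$G$-spread* if, for every $d$, any $G$ consecutive applicants in the restriction of $\rhd_d$ to this set include a present anchor of $d$.

**Lemma 7.** Consider a $G$-spread set of families, with $G\ge2$, and a set $B$ of $k$ daycares, each with at most $\theta$ applicants in this set. Let every other daycare have quota $0$ or $\infty$. Call a family a *link* if it lists at least two daycares of $B$, and let $M$ be the number of links. Then at most
$$M\theta^{k-1}(kG)^{O(k)}$$
quota vectors $r\in\{1,\dots,\theta\}^B$ admit no greedy matching.

*Proof.* Number the applicants of $d\in B$ as $1,\dots,v_d$ along $\rhd_d$. A *cutoff vector* $z$ has entries $z_{d,j}\in\{0,\dots,v_d\}$ for $d\in B$ and $1\le j\le K$. It offers applicant $y$ of $d$ the room $\#\{j:y\le z_{d,j}\}$.

Given $r$, $z$ and $d$, let the applicants of $d$ choose best responses in order. Each faces the room at $d$ left by the earlier choices in this pass, and the rooms offered by $z$ elsewhere in $B$. Let $\Phi_{d,j}(z)$ be the number of applicants whose room at $d$ in this pass is at least $j$. If $\Phi(z)=z$, the rooms in every pass equal the offered rooms. The best responses to them then form a greedy matching.

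Extend $\Phi$ to the real box by multilinear interpolation on unit cubes. By Brouwer's theorem, it has a fixed point $\zeta$. A *corner* is a vector obtained by rounding each entry of $\zeta$ up or down. Then $\zeta$ is a convex combination of the values of $\Phi$ at the corners.

Put $z=\lfloor\zeta\rfloor$. For each non-integral $\zeta_{d,j}$, call applicant $z_{d,j}+1$ of $d$ *marginal*. Two corners offer different rooms only to marginal families, and there are at most $kK$ of these. We make three observations.

(a) *If no greedy matching exists, some link is marginal.* The map $\Phi$ depends only on the rooms offered to links. If no link is marginal, then $\Phi$ is constant on the corners, so $\zeta$ is an integral fixed point.

(b) *We have $\zeta_{d,K}\le\zeta_{d,j}\le\zeta_{d,K}+KG$.* In any pass, at most $K-1$ present anchors of $d$ have a room between $1$ and $K-1$, since each takes a seat. So fewer than $KG$ applicants have such a room. Now average over the corners.

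(c) *If $z_{d,K}<v_d$, then $z$ determines $r_d$ up to $\pm2kK^2$.* Put $y=z_{d,K}$. Let $u(z')$ be the number of seats of $d$ that its first $y$ applicants take, given room $K$ at $d$ and the rooms of $z'$ elsewhere. This number does not depend on $r$, and it varies by at most $kK^2$ over the corners. Some corner has $\Phi_{d,K}(z')\ge y$, which gives $r_d\ge u(z')$. Some corner has $\Phi_{d,K}(z'')\le y$, which gives $r_d<u(z'')+K$.

We now count the pairs $(z,r)$ that arise from vectors $r$ with no greedy matching. By (a), a link is marginal for some entry $(d^*,j)$. There are at most $MkK$ choices of the link and the entry, and they fix $z_{d^*,j}$. By (b), the other entries at $d^*$ have $G^{O(1)}$ choices, and $z_{d^*,K}<v_{d^*}$. Once $z$ is known, (c) leaves $O(k)$ choices for $r_{d^*}$.

For each other $d$ there are two possibilities. If $z_{d,K}<v_d$, there are $\theta G^{O(1)}$ choices for its cutoffs and $O(k)$ for $r_d$. Otherwise all its cutoffs equal $v_d$, and there are $\theta$ choices for $r_d$. Multiplying gives the bound. ∎

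**Lemma 8.** If $m\le\sqrt q$, then for some $G=O(\log n)$, every interval of the lottery is $G$-spread with probability $1-O(n^{-2})$.

*Proof.* Each Mallows draw permutes the $n$ places of $\succ_0$ independently of the lottery. Fix these permutations, and put $\ell=\lceil\kappa_1m\log n\rceil$ for a large constant $\kappa_1$.

We claim that a fixed set $I$ of at most $\ell$ places has the following two properties with probability $1-O(n^{-6})$:

- It holds $O(\log n)$ children of families in $F_d$.
- If $|I|=\ell$, it holds a present anchor of $d$.

Apply the claim to every run of at most $\ell$ consecutive places in the restriction of $d$'s permutation to an interval of $\succ_0$. There are $O(n^4)$ runs of length $\ell$ or equal to a whole restriction, and they contain all the other runs. So a run with no present anchor has length below $\ell$ and holds $O(\log n)$ children of applicants. This gives the lemma.

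To prove the claim, split $I$ between the two halves of $\succ_0$. By symmetry we may treat the first half, and for the second property assume that it contains at least $\ell/2$ places of $I$. Reveal the families and their withdrawals from the left until the first half is covered. The last $\lfloor n/(3K)\rfloor$ families stay unrevealed.

Each new family belongs to $F_d$ with conditional probability $O(1/m)$. It can cover place $p$ only if the number of children revealed before it lies in $[p-K,p-1]$. At most $K\ell$ revelations can therefore cover a place of $I$, and a Chernoff bound gives the first property.

Except with probability $me^{-\Omega(q)}$, which is negligible as $q=\Omega(n^{2/3})$, the unrevealed families always include $\Omega(q)$ anchors of every daycare. While they do, the next family is an only child with probability $\Omega(1)$, and a present anchor of $d$ with probability $\Omega(1/m)$. Consider the moment when the number of revealed children enters $[p-K,p-1]$. With probability $\Omega(1/m)$, the places up to $p$ are then filled by only children, the last being a present anchor of $d$. Choosing $\Omega(\ell)$ places of $I$ at mutual distance at least $2K$ gives successive trials. This proves the second property. ∎

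### 6.4 Proof of Lemma 5

Divide the lottery into *blocks* of $W$ positions, the last of which may be shorter. Put $V=Wq/N$. Since $h>2m$, we have $V\ge2\kappa_0\log n/\Lambda$. For a large integer constant $\Gamma$, define
$$\rho=\lceil K(4\Lambda V+1)\rceil,\qquad \theta_k=2\rho\Gamma^k,\qquad k_0=\lceil\sqrt{\log n}\rceil,\qquad \theta=\theta_{k_0},\qquad \varepsilon=\frac{m\theta}{\sqrt q}.$$
As $mV\le W$, we have $\varepsilon\le e^{O(\sqrt{\log n})}h/\sqrt q$. The lemma is trivial unless $\varepsilon\le e^{-4\sqrt{\log n}}$, so assume this. In particular $m,\theta\le\sqrt q$. We show that $P\le\varepsilon(\log n)^{O(1)}+O(n^{-2})$.

Put $n_{dd'}=|F_d\cap F_{d'}|$. By (1), Chernoff bounds and Lemma 8, the following hold with probability $1-O(n^{-2})$.

- **(R1)** At every daycare, the applicants in a block are above all applicants two or more blocks later.
- **(R2)** Every daycare is typical. It has at most $2\Lambda V$ applicants in each block, and at least $V/2$ anchors in each full block.
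- **(R3)** For $d\ne d'$, every interval of $\ell$ positions contains $O(\log n+n_{dd'}\ell/N)$ families of $F_d\cap F_{d'}$.
- **(R4)** Every daycare has at least $(1-\eta)V/2$ present anchors in each full block. Every interval is $G$-spread.
- **(R5)** In every initial segment, the number of present anchors of a daycare is within $\sqrt q\log n$ of $1-\eta$ times the number of its anchors there.

**Step 1: a procedure.** At *stage* $t$, the first $t$ blocks have been assigned, some daycares have been *retired*, and each remaining daycare $d$ has $r_d(t)$ free seats. We start at stage $0$ with no daycare retired.

Choose the least $k\ge0$ such that at most $k$ remaining daycares have $r_d(t)\le\theta_k$. Let $B$ be the set of these daycares. By minimality, $|B|=k$ and $r_d(t)\le\theta_{k-1}$ for $d\in B$. If $k>k_0$, stop with a *Type-1 termination*.

Otherwise, form a submarket from the next $\Gamma^k$ blocks, or from all remaining blocks if there are fewer. Give each $d\in B$ quota $r_d(t)$, each retired daycare quota $0$, and every other daycare quota $\infty$. If the submarket has no greedy matching, stop with a *Type-2 termination*. Otherwise adopt its lexicographically first greedy matching, retire $B$, and continue after these blocks.

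**Step 2: correctness.** Under (R1), (R2) and (R4), we show by induction that the assignment is greedy for the market formed by the assigned families. We also show that, at each stage $t$ before the end, every remaining daycare has $r_d(t)>\rho$, and every retired daycare is filled by the first $t-1$ blocks.

Consider one extension. At a retired daycare, the new families have room $0$ by (R1). They take no seats there, so the old rooms do not change.

At a remaining daycare, two blocks take at most $\rho-K$ seats. So the old families and those of block $t+1$ have room $K$, and the latter also have room $K$ in the submarket. Later families are below all old ones, so for $d\in B$ their rooms are computed correctly in the submarket. A remaining daycare outside $B$ has more than $2\rho\Gamma^k$ free seats and loses at most $\rho\Gamma^k$. It keeps more than $\rho$, and all its rooms are $K$.

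Finally, let $d\in B$, and suppose the lottery does not end within the submarket. For large $\Gamma$, the first $\Gamma^k-2$ new blocks contain at least $\theta_{k-1}$ present anchors of $d$. Either all of them get seats at $d$, or one has room $0$. In both cases $d$ is filled within the first $\Gamma^k-1$ new blocks.

This completes the induction. By Lemma 1, a stable matching exists unless one of the two terminations occurs.

**Step 3: the free seats are spread out.** Fix a lottery and priorities that satisfy (R1)–(R3). For a set $B$ of $k$ daycares, consider the *modified procedure* in which all quotas in $B$ are infinite. Condition on all withdrawals except those of the anchors of $B$.

In the modified procedure these anchors take their first choice if present, and affect nobody else. So its stages, its retired daycares and its assignments to all other families are now fixed.

Suppose the real procedure reaches stage $t$ with no daycare of $B$ retired. At each earlier stage, the daycares of $B$ were above all thresholds tested, and had infinite quota in the submarket. So the two procedures agree up to stage $t$.

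For a stage $t$ of the modified procedure and $d\in B$, let $r_d(t)$ be the true quota $Q_d$ minus the seats assigned at $d$. Then $r_d(t)$ is a constant $\bar r_d(t)$ plus a centred binomial variable, and these variables are independent over $d\in B$. By (T), $r_d(t)\le\theta$ is possible only if the binomial has at least $\beta q/2$ trials. Hence
$$\Pr\big[(r_d(t))_{d\in B}=r\big]\le O(q^{-1/2})^k\qquad\text{for all }r\in\{1,\dots,\theta\}^B.\tag{4}$$

**Step 4: Type-1 termination.** This requires $k_0$ remaining daycares with at most $\theta$ free seats at some stage. By (4), its probability is at most
$$N\cdot O(m\theta/\sqrt q)^{k_0}=N\cdot O(\varepsilon)^{k_0}=O(n^{-2}).$$

**Step 5: Type-2 termination.** We bound the probability that this occurs together with (R4) and (R5). By Lemma 7, we need only consider sets $B$ of size $k$ with $2\le k\le k_0$. Fix such a set and condition as in Step 3.

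Let $M_t$ be the number of links in the $\Gamma^k$ blocks after stage $t$. The withdrawals in these blocks are independent of $(r_d(t))_{d\in B}$. By Lemma 7 and (4), the probability that these blocks are $G$-spread and the procedure stops there with the set $B$ is at most
$$M_t\,\theta^{k-1}q^{-k/2}(\log n)^{O(k)}.\tag{5}$$

Fix $a\in B$. Under (R5), such a termination requires $|\bar r_a(t)|\le2\sqrt q\log n$. By (R2), $\bar r_a$ falls by at least $(1-\eta)V/2$ per block. So the relevant stages, together with the $\Gamma^k$ blocks after them, lie in an interval of $O(m\sqrt q\log n)$ positions. Each link is counted for at most $\Gamma^k$ stages. By (R3), the sum of $M_t$ over the relevant stages is at most
$$O(\Gamma^k\log n)\sum_{d\ne d'\in B}\Big(1+\frac{n_{dd'}}{\sqrt q}\Big).$$

Each pair of daycares lies in at most $m^{k-2}$ sets $B$. Moreover,
$$\sum_{d\ne d'}\Big(1+\frac{n_{dd'}}{\sqrt q}\Big)\le m^2+\frac{L^2N}{\sqrt q}=O(m\sqrt q).$$
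Summing (5) over $t$, $B$ and $k$ therefore gives at most
$$\sum_{k=2}^{k_0}\varepsilon^{k-1}(\log n)^{O(k)}\le\varepsilon(\log n)^{O(1)}.$$
This proves Lemma 5 and completes the proof of Theorem 2. ∎

## 7 Formal Proof of Theorem 3

Let $J$ be a large absolute integer, and put $\Lambda_0=4J^2+2$. Take $\lfloor m/2\rfloor$ disjoint districts, each with $q$ movers, $q$ stayers and $4J^2q$ couples. If $m$ is odd, add one daycare with quota $q$, and $q$ only children who list nothing else.

Put $\ell=\min\{\lfloor h\rfloor,\lfloor N/4\rfloor\}\ge1$. For a constant $\kappa_2$ that is large in terms of $J$, let
$$\mathcal Q=\big\{(x,y)\in\{q,\dots,\Lambda_0q\}^2:\ |x-y|\le\kappa_2(\sqrt q+\ell/m)\big\}.$$
Choose the quotas of each district independently and uniformly from $\mathcal Q$. Every choice is $q$-regular, so it suffices to prove the bound on average.

**Step 1: reduction to crossing pairs.** Call a mover $s$ and a couple $g$ of the same district *near* if their positions differ by at most $\ell$. Call a near pair *good* if $s$ is present, the pair crosses, and $(x(s,g),y(s,g))\in\mathcal Q$. Let $Y$ be the number of good pairs.

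Fix the lottery, the priorities and the withdrawals. By Lemma 2, the probability over the quotas that some district has no ABH-stable matching is at least
$$1-e^{-Y/|\mathcal Q|}\ge\frac{Y}{|\mathcal Q|+Y}.\tag{6}$$

**Step 2: one pair.** Fix $s$ and $g$ in a district with daycares $d,e$. Condition on $s$ being present, $g$ having a given position $i\in[N/2,3N/4]$, and $s$ having a given position $i+k$ with $1\le k\le\ell$.

Let $E$ be the event that the following three conditions hold.

- At least $J^2q$ couples of the district precede $g$.
- The numbers of its present movers and present stayers that precede $g$ differ by at most $\kappa_2\sqrt q$.
- The whole market has at most $\kappa_2q\ell$ near pairs.

The first count has mean at least $(4J^2q-1)/2$ and variance at most $4J^2q$. The difference in the second condition has mean $O(1)$ and variance $O(q)$. The third count has mean $O(q\ell)$. Chebyshev's and Markov's inequalities give $\Pr[E]\ge1/2$.

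Fix a lottery and withdrawals in $E$. By Lemma 6(1), $g\rhd_d s$ with probability at least $1/2$. The second child of $g$ is at distance at most $2k-1$ from $s$ in $\succ_0$. So, independently, $s\rhd_e g$ with probability at least $\phi^{4k-3}/2$. Since $\phi^{k-1}\ge\phi^{w}\ge\exp(-1)$, the pair crosses with probability at least $\delta\phi$, where $\delta=\exp(-4)/4$.

Now apply Lemma 6(3) twice. Except with probability $\phi/J$, at least $Jq$ of the couples preceding $g$ are above $s$ at $d$. Except with a further probability $\phi/J$, at least $q$ of those are above $g$ at $e$. In that case $x(s,g)\ge q$ and $y(s,g)\ge q$.

Let $I$ count the other families of the district that lie between $g$ and $s$ in the lottery, or are inverted with $s$ at $d$, or are inverted with $g$ at $e$. Each of the following is at most $I$:

- the difference between the numbers of present movers above $s$ at $d$ and preceding $g$;
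- the difference between the numbers of present stayers above $g$ at $e$ and preceding $g$;
- the number of movers below $s$ at $d$ and above $g$ at $e$.

So on $E$ we have $|x(s,g)-y(s,g)|\le\kappa_2\sqrt q+3I$.

We bound $I$ without conditioning on $E$. Each other position holds a family of the district with probability $O(1/m)$. Also $k-1\le\phi\ell$, and $\sum_{j\le N}p_j=O(\phi\ell)$ by (1). Hence $\mathbb E I=O(\phi\ell/m)$, and $3I>\kappa_2\ell/m$ has probability $O(\phi/\kappa_2)$.

The probability that $E$ holds and the pair is good is therefore at least
$$\frac12\Big(\delta\phi-\frac{2\phi}J\Big)-O\Big(\frac\phi{\kappa_2}\Big)\ge\frac{\delta\phi}8.$$

**Step 3: summation.** There are $\Theta(mq^2)$ pairs $(s,g)$. For each of them, the conditionings in Step 2 are disjoint and have total probability $\Omega(\ell/N)$. On $E$ we have $Y\le\kappa_2q\ell$, and always $|\mathcal Q|=O(q(\sqrt q+\ell))$. Thus
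$$\mathbb E\,\frac{Y}{|\mathcal Q|+Y}=\Omega\Big(\frac{\phi\,q\ell}{q(\sqrt q+\ell)}\Big)=\Omega\Big(\frac{\phi\ell}{\sqrt q+\ell}\Big).$$

If $h\le\sqrt q$, then $\ell=\Theta(h)$ and this is $\Omega(w/\sqrt q)$. If $h>\sqrt q$, it is $\Omega(\phi)$, which suffices because $\min\{1,w\}\le2\phi$. With (6), this proves the theorem. ∎

## 8 Conclusion

In regular markets with grouped siblings and a small rate of withdrawals, similar priorities and large daycares are enough for exact stability, however the families rank their options. The worst-case probability of non-existence is governed by the ratio of the priority noise $\phi/(1-\phi)$ to the demand noise $\sqrt q$.

Three limitations remain. The factor $n^{o(1)}$ for markets with few daycares may be removable. The reference ordering is independent of preferences, whereas some municipalities award extra points to siblings. Finally, our constants are not optimized, so the results are asymptotic and give no numerical guarantee for a particular city.
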